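# A Reservoir Variant of the Virtual Transmission Method: Convergence and Square-Root Rates under Uneven Bounded Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

The Virtual Transmission Method (VTM) of Wei and Yang solves a symmetric positive definite (SPD) system by splitting it into subgraphs joined by transmission lines. Its convergence theorem concerns synchronous iterations on nonnegative definite subgraphs and gives no rate for that class. We show that the theorem fails as stated, and we repair the method by placing an averaging reservoir at each end of each line.

The repaired method tolerates unequal processor speeds and time-varying, out-of-order delivery, provided that no message is lost and each line $e$ has a known delay bound $\tau_e$. It converges exponentially for every SPD system and every level of splitting. All positive impedances are allowed if the subgraphs are nonnegative definite, and suitably small impedances suffice otherwise.

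For nonnegative definite splittings up to level three, with impedances matched to the delays, the error falls by a constant factor in time $O(\sqrt{\kappa_\tau})$. Here $\kappa_\tau$ is a condition number in which each boundary unknown is weighted by the squared delays of its own lines. On chains with arbitrary latencies, no deterministic neighbor-to-neighbor algorithm improves this exponent by more than a constant factor in the worst case, over the time needed to cross the chain.

**Key words**: Distributed Algorithm, Sparse Linear System, Transmission Line, Asynchronous Iteration, Convergence Rate, Impedance Matching

## 1. Introduction

Consider an SPD system $Ax=b$ distributed over processors that communicate only with their neighbors. VTM [1] splits each boundary unknown into copies and lets the copies exchange waves. Theorem 6.1 of [1] asserts convergence for all positive impedances when the subgraphs are symmetric nonnegative definite (SNND). The proof there assumes SPD subgraphs and two copies of each boundary unknown. Example 4.1 below shows that the assertion is false for SNND subgraphs.

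The synchronous theory has since developed under other names. VTM is an algebraic form of the Robin–Schwarz method of Lions [3], and it is closely related to the primal-dual method of multipliers [4]. Pechstein [5] gives a general convergence theory for damped Robin–Schwarz iterations, including cross points. Indefinite local problems are covered by results on nonconvex Douglas–Rachford splitting [6, 7]. Square-root dependence on a condition number is known for strongly convex local problems [8, 9]. In a synchronous method, however, every iteration waits for the slowest line.

Several theories allow delays. Wei and Yang [2] treat constant delays, with an argument for level-one splitting. Hatanaka et al. [10] use wave variables to prove asymptotic convergence under constant, unequal delays. Classical asynchronous iterations need a contraction in a weighted maximum norm [11], which SPD systems need not provide; asynchronous optimized Schwarz methods have been analyzed for special decompositions [12]. Other results assume random updates [13], or give linear rates in terms of the worst delay [14].

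The closest quantitative work is that of Even, Hendrikx and Massoulié [15]. For Poisson updates and strongly convex local costs, their rate depends on the individual delays, but it is not of square-root type. Zhang and Jaillet [16] allow different fixed communication periods in nonsmooth optimization.

This paper proves three results for VTM with reservoirs.

1. It converges exponentially under every schedule that respects the delay bounds. The splitting may be multilevel, and the subgraphs may be indefinite if the impedances are suitably small (Theorems 5.1 and 6.1).
2. For SNND splittings up to level three and matched impedances, its time constant is $O(\sqrt{\kappa_\tau})$ (Theorem 6.1). This is never worse in order than the synchronous bound $\tau_{\max}\sqrt\kappa$, and it can be smaller by an unbounded factor.
3. This order is worst-case optimal on chains, for every prescribed sequence of latencies, up to the crossing time (Theorem 7.1).

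We know of no earlier result that combines a square-root rate with line-by-line, time-varying delays.

Several ingredients are borrowed. Wave variables as a protection against delay are standard in teleoperation [17], and weighted messages come from push-sum [18]. The modified energy in our proof follows the idea of hypocoercivity [19], and the last step is Datko's argument [20]. The lower bound uses finite propagation speed, as in [9].

Sections 2 and 3 describe the lines and the splitting, and Section 4 gives the algorithm. Section 5 states the convergence theorem. Section 6 chooses the impedances, and Section 7 examines performance. Section 8 concludes, and the proofs are in the appendices.

## 2. Transmission Line

A line $e$ has an impedance $Z_e>0$ and two ends $p,p'$, called twin ports. Port $p$ has a potential $u_p$ and an inflow current $\omega_p$. Its incoming and outgoing waves are

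$$a_p=u_p+Z_e\omega_p,\qquad r_p=u_p-Z_e\omega_p. \tag{2.1}$$

A lossless line with delay $\tau_e$ imposes $a_p(t)=r_{p'}(t-\tau_e)$. Its capacitance and inductance are

$$C_e=\tau_e/Z_e,\qquad L_e=\tau_eZ_e .$$

We keep these definitions when $\tau_e>0$ is only a bound on the delay. In a sum over ports, $e$ denotes the line of the port $p$.

We give each port a **reservoir**, which consists of a weight $w_p$ and a value $R_p$. Waves travel as packets $(h,r)$, with weight $h>0$ and value $r$. To *merge* a packet is to set

$$R_p\leftarrow\frac{w_pR_p+hr}{w_p+h},\qquad w_p\leftarrow w_p+h. \tag{2.2}$$

To *withdraw* weight $h$ is to read $R_p$ and reduce $w_p$ by $h$.

## 3. Electric Vertex Splitting

Let the vertex sets $V_1,\dots,V_N$ of the subgraphs cover the unknowns, and let $P_j$ be the restriction to $V_j$. A splitting consists of symmetric matrices $\tilde A_j$ and vectors $\tilde b_j$ with

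$$A=\sum_jP_j^T\tilde A_jP_j,\qquad b=\sum_jP_j^T\tilde b_j .$$

It is *conformal* if every $\tilde A_j$ is SNND.

A vertex in exactly one set is inner. A vertex $v$ in several sets is a boundary vertex, and it has one *child* in each of them. Lines join children of the same boundary vertex. We require the resulting graph on the children of $v$, its *junction*, to be connected. We write $e\in v$ for its lines and $g_v$ for the second smallest eigenvalue of its unweighted Laplacian. The level-$d$ splitting of [1] has the $d$-cube as its junction, so that $g_v=2$.

The inner block of $\tilde A_j$ is a principal submatrix of $A$, so it is SPD and can be eliminated. Let $S$ be the block diagonal matrix of the resulting Schur complements, and $\beta$ the reduced source. The vector $u$ of child potentials satisfies

$$(Su-\beta)_i=\sum_{p\text{ at }i}\omega_p\qquad\text{for every child } i. \tag{3.1}$$

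Orient each line from a first port $p$ to a second port $p'$, and put $(\partial u)_e=u_p-u_{p'}$. Call $y$ *continuous* if $\partial y=0$. For such a vector,

$$y^TSy=\min\{x^TAx:\ x\text{ has boundary values }y\}. \tag{3.2}$$

Thus $S$ is positive definite on continuous vectors. For a conformal splitting we also have $S\succeq0$. Define positive diagonal matrices by

$$G_{ii}=\sum_{p\text{ at }i}1/Z_e,\qquad \Gamma_{ii}=\sum_{p\text{ at }i}C_e .$$

A *steady state* is a solution of (3.1) with continuous potentials and opposite currents at twin ports. By (3.1), its potentials are those of $A^{-1}b$. Its currents may circulate around the cycles of a junction, so they need not be unique.

**Example 3.1.** A prescribed partition may have no conformal splitting. Take a 4-cycle with unit diagonal and edge entries $0.6,0.6,0.6,-0.6$. The eigenvalues are $1\pm0.6\sqrt2$, so $A$ is SPD. Let the four edges be the subgraphs. Each SNND block would have trace at least $1.2$, but the four traces must add up to $4$.

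## 4. VTM with Reservoirs

The iteration of [1] combines (3.1) with $a_p^k=r_{p'}^{k-1}$. Under the SNND hypothesis it needs some modification.

**Example 4.1.** Take three vertices, indexed modulo 3, and put

$$V_j=\{j,j+1\},\qquad \tilde A_j=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\tilde b_j=0 .$$

The splitting is conformal, and $A=I+\mathbf 1\mathbf 1^T$ is SPD. Give every subgraph the potentials $(-1)^k(1,-1)$ at iteration $k$, and set all currents to zero. The local equations hold. Twin ports have opposite potentials, so $a_p^k=r_{p'}^{k-1}$ holds for every choice of impedances. The iteration oscillates forever, contrary to [1, Theorem 6.1].

Table 1 describes the modified method. There $G_j$ is the block of $G$ for subgraph $j$, extended by zero to the inner vertices, and $\mathbf 1_p$ is the unit vector of the child that carries $p$.

**Table 1.** VTM with reservoirs

---

Each port starts with weight $w_p=4\tau_e$ and an arbitrary value $R_p=a_p^0$. Arriving packets are merged by (2.2). Each subgraph $j$ repeats the following step.

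1. Choose the length $h$ of the step. Withdraw weight $h$ at every port, and call the values read $a_p$.
2. Solve $(\tilde A_j+G_j)\tilde x_j=\tilde b_j+\sum_{p\text{ in }j}(a_p/Z_e)\mathbf 1_p$, and put $\omega_p=(a_p-u_p)/Z_e$.
3. At the end of the step, send the packet $(h,\,2u_p-a_p)$ from each port $p$ to its twin.

---

We regard the quantities computed in a step as constant functions of time on that step. When events coincide, merges precede withdrawals.

**Definition 4.1.** A schedule is *admissible* if the steps of each subgraph partition $[0,\infty)$, with finitely many in any bounded interval, and if for every line $e$:

- the steps of the two subgraphs that it joins have length at most $\tau_e$;
- each packet is merged exactly once, between the end of its step and $\tau_e$ later.

Step lengths and latencies may otherwise vary arbitrarily, and packets may overtake one another. Appendix 1 shows that $w_p\ge\tau_e$ at all times, so no processor has to wait.

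With unit steps, $\tau_e=1$ and immediate delivery, the method is the damped iteration $a_p^k=\frac34a_p^{k-1}+\frac14r_{p'}^{k-1}$.

## 5. Convergence Theory

The theorem uses two time constants. The first bounds the response time of the line inductances, and the second bounds that of the capacitances.

**Theorem 5.1** (Convergence). There are absolute constants $c_0,c_1,K>0$ with the following property. Let $A$ be SPD and split as in Section 3. Let $T_2\ge T_1\ge\max_e\tau_e$ satisfy:

- **(H1)** for every vector $f$ on the children there is a vector $\chi$ with $\partial\chi=\partial f$ and
$$\chi^T(S+G)\chi\le T_1\sum_e(\partial f)_e^2/L_e;$$
- **(H2)** $y^T\Gamma y\le T_2\,y^TSy$ for every continuous $y$;
- **(H3)** $S+(c_0/T_1)\Gamma\succeq0$.

Then the local matrices $\tilde A_j+G_j$ are SPD. For any initial values there is a steady state, with incoming waves $a_p^*$, such that for every admissible schedule, every subgraph $j$ and all $t\ge0$,

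$$\sum_{p\text{ in }j}C_e\big(a_p(t)-a_p^*\big)^2\le K\,\frac{T_2}{T_1}\,e^{-c_1t/T_2}\sum_{\text{all }p}C_e\big(a_p^0-a_p^*\big)^2. \tag{5.1}$$

In particular, every $\tilde x_j(t)$ converges exponentially to $P_jA^{-1}b$.

The proof is in Appendices 1 and 2. The constants do not depend on the matrix, the number of subgraphs, the junctions or the schedule. The values produced by the proof are very pessimistic.

**Corollary 5.2.** For a conformal splitting of any level, VTM with reservoirs converges exponentially for all positive impedances and all admissible schedules.

*Proof.* Condition (H3) holds for every $T_1$. Condition (H1) holds for large $T_1$, with $\chi$ the component of $f$ orthogonal to $\ker\partial$. Condition (H2) holds for large $T_2$ by (3.2). ∎

## 6. Preconditioning

We now match the impedances to the delays. Choose numbers $M_v>0$ and $m_v\ge0$, one pair for each boundary vertex, with

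$$-\operatorname{diag}(m)\preceq S\preceq\operatorname{diag}(M), \tag{6.1}$$

where each child takes the numbers of its parent. These inequalities can be checked within each subgraph. For a conformal splitting take $m=0$.

Define the **delay-weighted condition number** and the local delay scale by

$$\kappa_\tau=\max_{x\ne0}\frac1{x^TAx}\sum_v\frac{2M_v}{g_v}\Big(\sum_{e\in v}\tau_e^2\Big)x_v^2,\qquad
\tau_*=\max\Big\{\max_e\tau_e,\ \max_i\frac1{g_{v(i)}}\sum_{e\text{ at }i}\tau_e\Big\},$$

where $v(i)$ is the parent of child $i$. For level-one splitting, the weight of $x_v^2$ is simply $M_v\tau_e^2$.

**Theorem 6.1** (Delay matching). Let $A$ be SPD, assume (6.1), fix $\vartheta>0$, and set

$$Z_e=\frac{\vartheta\,g_v}{M_v\,\tau_e}\qquad(e\in v). \tag{6.2}$$

**(a)** Suppose that every child $i$, with parent $v$, satisfies

$$\vartheta(\vartheta+\tau_*)\,g_vm_v\le c_0M_v\sum_{e\text{ at }i}\tau_e^2. \tag{6.3}$$

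Then (5.1) holds with $T_1=\vartheta+\tau_*$ and $T_2=\max\{T_1,\kappa_\tau/\vartheta\}$. For any splitting, conformal or not, (6.3) is true for all sufficiently small $\vartheta$.

**(b)** If the splitting is conformal and $\vartheta=\sqrt{\kappa_\tau}$, then (5.1) holds with $T_1=T_2=\sqrt{\kappa_\tau}+\tau_*$. If every junction is a cube of dimension at most three, then $\tau_*\le5\sqrt{\kappa_\tau}$.

The proof is in Appendix 3. Part (a) covers Example 3.1, and condition (6.3) does not involve the smallest eigenvalue of $A$. In part (b), misjudging $\sqrt{\kappa_\tau}$ by some factor increases the time constant by at most that factor.

## 7. Performance Modeling

Let $\kappa$ be the value of $\kappa_\tau$ when every $\tau_e=1$. Running all lines at the pace $\tau_{\max}=\max_e\tau_e$ gives a time constant of order $\tau_{\max}\sqrt\kappa$. We always have $\sqrt{\kappa_\tau}\le\tau_{\max}\sqrt\kappa$, and the gap can be large.

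**Example 7.1.** Let $A$ be the seven-point Dirichlet Laplacian on a grid of $n^3$ cells. Make each cell a subgraph, and divide each grid conductance equally among its four cells. This is a conformal level-three splitting with $M_v=3/2$ and twelve lines in each junction.

The discrete Sobolev inequality [21] states that $\|x\|_6^2\le K'x^TAx$ for an absolute constant $K'$. Hölder's inequality then gives

$$\sqrt{\kappa_\tau}=O\Big(\big(\textstyle\sum_e\tau_e^3\big)^{1/3}\Big).$$

The time constant is therefore at most of order $n$ times the *cubic mean* of the delays.

Suppose that all delays are $O(1)$, except that one processor needs time $n$ for each step. The time constant remains $O(n)$. A lock-step neighbor-to-neighbor method spends time $n$ on each round, so it needs time of order $n^2$ merely to carry data across the grid.

The next theorem shows that the order $\sqrt{\kappa_\tau}$ cannot be improved in general.

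**Theorem 7.1** (Lower bound). Let $\tau_1,\dots,\tau_n>0$ and $T\ge\max_v\tau_v$. There is an SPD matrix with a conformal level-one splitting into a chain of subgraphs $0,\dots,n$, and a choice of $M$ in (6.1) with $\kappa_\tau\le3T^2$, for which the following holds.

Consider any deterministic algorithm in which only consecutive subgraphs communicate, and messages between $v-1$ and $v$ take time at least $\tau_v$. For each $t<\tau_1+\dots+\tau_n$ there is a source, supported in subgraph $0$, for which some subgraph's estimate of one of its unknowns at time $t$ has error at least

$$e^{-4-4t/T}\|x\|_\infty\ \ge\ e^{-4-7t/\sqrt{\kappa_\tau}}\|x\|_\infty,\qquad x=A^{-1}b\neq0 .$$

The algorithm may know $A$ and use unlimited local computation and message sizes. The proof is in Appendix 3.

## 8. Conclusion

With a reservoir at each port, VTM converges under multilevel splitting and uneven, time-varying bounded delays. For suitably small impedances it also converges without a conformal splitting. For conformal splittings up to level three, matched impedances give a square-root rate in which a slow line affects only the weight of its own unknown.

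These results require known delay bounds and reliable delivery. Realistic constants and the treatment of lost packets remain open.

## Appendix 1. The mixing estimate

Fix a port $p$ of line $e$, and write $\tau=\tau_e$, $a=a_p$, $r=r_{p'}$, $R=R_p$. We account for the line into $p$ by three kinds of weight, each carrying a value. The state at time $t$ is taken after all events at $t$.

- The *reservoir* has weight $w$ and value $R$.
- The *held* weight equals the time remaining in the receiver's current step. Its value is $a(t)$.
- The *travelling* weight has an element $dt'$ of value $r(t')$ for each instant $t'\le t$ whose packet has not yet been merged.

Held weight disappears at unit rate and travelling weight appears at unit rate. Merges and withdrawals only move weight, so the total is always $4\tau$. An element is held for time at most $\tau$ and travels for time at most $2\tau$. The held and travelling weights are thus at most $\tau$ and $2\tau$, and hence $w\ge\tau$.

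Let $z_p$ be the mean of the values with respect to weight. Let $\mathcal E_p$ and $\sigma_p$ be the integrals of $(\text{value})^2$ and $(\text{value}-z_p)^2$, so that $\mathcal E_p=4\tau z_p^2+\sigma_p$. A withdrawal changes neither $z_p$ nor $\mathcal E_p$. Merging a packet $(h,\rho)$ preserves $z_p$ and lowers $\mathcal E_p$ by

$$\delta=\frac{wh}{w+h}(\rho-R)^2\ge\frac h4(\rho-R)^2, \tag{A1.1}$$

where $w$ and $R$ are taken just before the merge. Let $\Delta_p$ be the sum of these losses over $(s,t]$. Then $z_p$ is continuous and piecewise linear, and

$$4\tau\dot z_p=r-a,\qquad \mathcal E_p(t)-\mathcal E_p(s)=\int_s^t(r^2-a^2)-\Delta_p. \tag{A1.2}$$

**Lemma A1.1.** For $0\le s\le t$, with $B=\Delta_p+\mathcal E_p(s)+\mathcal E_p(t)$,

$$\int_s^t\Big[(a-z_p)^2+(r-z_p)^2+\frac{\sigma_p}\tau\Big]\le2000\,B .$$

*Proof.* Let $o(t')$ be the sum of the absolute jumps of $R$ over the merges in $[t'-2\tau,t'+2\tau]\cap(s,t]$. Each jump is at most $h|\rho-R|/\tau$. These packets come from disjoint steps inside $[t'-4\tau,t'+2\tau]$, so their total weight is at most $6\tau$. Cauchy–Schwarz and (A1.1) give $o(t')^2\le(24/\tau)\sum\delta$, with the sum over the same merges. Each merge is counted for a set of $t'$ of length at most $4\tau$, so

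$$\int_s^to^2\le96B .$$

To each element that is held or travelling at some time in $[s,t]$, assign a deviation $d$ as follows.

- If it is withdrawn after $s$, put $d=0$.
- If it is already held at $s$, put $d=\text{value}-R(s)$. Since $w\ge\tau$, the integral of $d^2$ over these elements is at most $2\mathcal E_p(s)$.
- If it is merged in $(s,t]$, put $d=\rho-R$, with $R$ taken just before its merge. These elements contribute at most $4\Delta_p$, by (A1.1).
- If it is still travelling at $t$, put $d=\text{value}-R(t)$. These elements contribute at most $4\mathcal E_p(t)$.

The integral of $d^2$ over all elements is thus at most $4B$. At every time $t'\in[s,t]$ in the life of an element,

$$|\text{value}-R(t')|\le|d|+o(t'). \tag{A1.3}$$

Apply (A1.3) to the elements that disappear or appear at time $t'$. This gives

$$\int_s^t\big[(a-R)^2+(r-R)^2\big]\le2\cdot4B+4\cdot96B=392B .$$

Let $U(t')$ be the integral of $(\text{value}-R(t'))^2$ over the weight present at $t'$. Elements live for time at most $2\tau$, and the weight outside the reservoir is at most $3\tau$. So (A1.3) also gives

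$$\int_s^tU\le2\cdot2\tau\cdot4B+2\cdot3\tau\cdot96B=592\,\tau B .$$

Finally, $\sigma_p\le U$ and $(z_p-R)^2\le U/(4\tau)$. The integral in the lemma is therefore at most $(784+592+592)B$. ∎

## Appendix 2. Proof of the convergence theorem

Put $\eta=1/432000$, $c_0=\eta/32$, $\mu=c_0/T_1$ and $\hat S=S+\mu\Gamma$. By (H3), $\hat S\succeq0$. Since $\Gamma\preceq T_1G$, we have

$$\hat S+G\preceq2(S+G). \tag{A2.1}$$

Hence $S+G$ is SPD, and so is each $\tilde A_j+G_j$. Let $\epsilon_p=1$ at the first port of a line and $\epsilon_p=-1$ at the second. In formulas indexed by $e$, the first port is $p$.

**Step 1. Reduction to zero sources.** Let $u^*$ be the child potentials of $A^{-1}b$. Then $Su^*-\beta$ is orthogonal to $\ker\partial$, so it equals $\partial^T\psi^*$ for some $\psi^*$. The currents $\omega_p^*=\epsilon_p\psi_e^*$ give a steady state.

We may add any element of $\ker\partial^T$ to $\psi^*$. With $L=\operatorname{diag}(L_e)$, the space of line vectors is the direct sum of $\ker\partial^T$ and $L^{-1}\operatorname{range}\partial$. We can therefore arrange that

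$$\Big(L_e\Big[\frac{a_p^0-a_{p'}^0}{2Z_e}-\psi_e^*\Big]\Big)_e\in\operatorname{range}\partial. \tag{A2.2}$$

In a steady state $r_{p'}^*=a_p^*$, so all merges preserve it. Subtract this steady state from all variables. From now on the sources vanish, and all variables denote errors.

**Step 2. Each line as a capacitor and an inductor.** Define

$$\pi_e=\frac{z_p+z_{p'}}2,\qquad\psi_e=\frac{z_p-z_{p'}}{2Z_e}.$$

Write $|\pi|^2=\sum_eC_e\pi_e^2$, $|\psi|^2=\sum_eL_e\psi_e^2$ and $|u|_\Gamma^2=u^T\Gamma u$. Equations (2.1) and (A1.2) give

$$4C_e\dot\pi_e=-(\omega_p+\omega_{p'}),\qquad4L\dot\psi=-\partial u. \tag{A2.3}$$

By (A2.2) and (A2.3), $L\psi(t)\in\operatorname{range}\partial$ for all $t$.

Define the energy, the merging loss and the defect by

$$E=\sum_p\frac{\mathcal E_p}{Z_e},\qquad\Delta=\sum_p\frac{\Delta_p}{Z_e},\qquad
D=\sum_p\frac1{Z_e}\Big[(a_p-z_p)^2+(r_{p'}-z_p)^2+\frac{\sigma_p}{\tau_e}\Big].$$

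Lemma A1.1 gives

$$\int_s^tD\le2000\big(\Delta+E(s)+E(t)\big). \tag{A2.4}$$

From $\mathcal E_p=4\tau_ez_p^2+\sigma_p$ we obtain

$$8(|\pi|^2+|\psi|^2)\le E\le8(|\pi|^2+|\psi|^2)+T_1D. \tag{A2.5}$$

The quantities $u_p-\pi_e$ and $Z_e(\omega_p-\epsilon_p\psi_e)$ are half the sum and half the difference of $a_p-z_p$ and $r_p-z_{p'}$. Therefore

$$\sum_p\Big[\frac{(u_p-\pi_e)^2}{Z_e}+Z_e(\omega_p-\epsilon_p\psi_e)^2\Big]\le D. \tag{A2.6}$$

It follows that

$$|u|_\Gamma^2\le4|\pi|^2+2T_1D\le\tfrac12E+2T_1D. \tag{A2.7}$$

Put $k=u^T\hat Su\ge0$. By (3.1), $\sum_p(a_p^2-r_p^2)/Z_e=4u^TSu=4k-4\mu|u|_\Gamma^2$. So (A1.2) and (A2.7) yield

$$E(t)-E(s)\le\int_s^t\Big[-4k+\frac{2c_0}{T_1}E+8c_0D\Big]-\Delta. \tag{A2.8}$$

**Step 3. The inductive energy.** By (H1) and (A2.1), at each time there is a vector $\chi$ with

$$\partial\chi=L\psi,\qquad\chi^T(\hat S+G)\chi\le2T_1|\psi|^2,\qquad|\chi|_\Gamma^2\le2T_1^2|\psi|^2. \tag{A2.9}$$

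Let $\chi_p$ be its entry at the child that carries $p$. By (3.1),

$$|\psi|^2=\sum_p\epsilon_p\psi_e\chi_p=\chi^T\hat Su-\mu\chi^T\Gamma u-\sum_p(\omega_p-\epsilon_p\psi_e)\chi_p .$$

Apply Cauchy–Schwarz to the three terms, using (A2.6) and (A2.9). We get $|\psi|\le\sqrt2\big(\sqrt{T_1k}+c_0|u|_\Gamma+\sqrt{T_1D}\big)$, and hence

$$|\psi|^2\le6\big(T_1k+T_1D+c_0^2|u|_\Gamma^2\big). \tag{A2.10}$$

**Step 4. The capacitive energy.** For a vector $X$ on the children, put $\bar X_e=(X_p+X_{p'})/2$ and $q(X)=4\sum_eC_e\pi_e\bar X_e$. By (A2.5), $|q(X)|\le\sqrt E\,|X|_\Gamma$. Define

$$\Phi=\max\Big\{q(X)-\tfrac12X^TSX:\ \partial X=4L\psi\Big\}.$$

The constraint is feasible, and $S$ is positive definite on $\ker\partial$. So the maximizer $X$ is unique, and it is determined by the linear equations

$$\partial X=4L\psi,\qquad y^TSX=q(y)\quad\text{for all continuous }y .$$

Differentiating with (A2.3) and (3.1) gives $\partial\dot X=-\partial u$ and $y^TS\dot X=-y^TSu$ for continuous $y$. Hence $\dot X=-u$.

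Put $\bar\omega_e=(\omega_p-\omega_{p'})/2$. By (3.1),

$$u^TSX=\sum_e\big[(\omega_p+\omega_{p'})\bar X_e+\bar\omega_e(\partial X)_e\big].$$

In the derivative of $\Phi$, the first part of this sum cancels the term containing $\dot\pi$. This leaves the identity

$$\dot\Phi=-4\sum_eC_e\pi_e\bar u_e+4\sum_eL_e\psi_e\bar\omega_e .$$

By (A2.6), both $\sum_eC_e(\bar u_e-\pi_e)^2$ and $\sum_eL_e(\bar\omega_e-\psi_e)^2$ are at most $T_1D$. Thus

$$\dot\Phi\le-2(|\pi|^2+|\psi|^2)+8|\psi|^2+4T_1D .$$

Insert (A2.5), (A2.10) and (A2.7). Since $c_0\le1/14$,

$$\dot\Phi\le-\tfrac18E+48T_1k+53T_1D. \tag{A2.11}$$

We next show that

$$-4T_1E\le\Phi\le11T_2E. \tag{A2.12}$$

The vector $\xi=4\chi$ is feasible. By (A2.9) and (A2.5), it satisfies $\xi^T\hat S\xi\le4T_1E$ and $|\xi|_\Gamma\le2T_1\sqrt E$. Evaluating the objective at $\xi$ gives the lower bound.

For the upper bound, write $X=\xi+y$ with $y$ continuous, and put $\nu^2=y^TSy$. By (H2), $|y|_\Gamma\le\nu\sqrt{T_2}$ and $y^T\hat Sy\le2(T_2/T_1)\nu^2$. Consequently

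$$|q(y)|\le\nu\sqrt{T_2E},\qquad|y^TS\xi|\le|y^T\hat S\xi|+\mu|y|_\Gamma|\xi|_\Gamma\le3\nu\sqrt{T_2E}.$$

Also $q(\xi)-\frac12\xi^TS\xi\le2T_1E+\frac\mu2|\xi|_\Gamma^2\le3T_1E$. Therefore

$$\Phi\le3T_1E+4\nu\sqrt{T_2E}-\tfrac12\nu^2\le11T_2E .$$

**Step 5. Exponential decay.** Let $W=E+\eta\Phi/T_1$. By (A2.12),

$$\tfrac12E\le W\le2(T_2/T_1)E. \tag{A2.13}$$

The function $\Phi$ is continuous and piecewise smooth. Add (A2.8) to $\eta/T_1$ times the integral of (A2.11). The terms in $k$ have a nonpositive sum, and so

$$W(t)-W(s)\le-\frac\eta{16T_1}\int_s^tE+54\eta\int_s^tD-\Delta .$$

Now use (A2.4), the equality $54\eta\cdot2000=1/4$, and $E\le2W$. This gives

$$\tfrac12W(t)+\frac\eta{16T_1}\int_s^tE\le\tfrac32W(s)\qquad(0\le s\le t).$$

In particular $W(t)\le3W(s)$, and by (A2.13) we have $\int_s^tW\le(48T_2/\eta)W(s)$. Combining the two,

$$(t-s)W(t)\le3\int_s^tW\le\frac{144T_2}\eta W(s).$$

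Put $c_1=\eta/(144e)$. Then $W$ falls by a factor $e$ over every interval of length $T_2/c_1$. Hence

$$E(t)\le12e\,\frac{T_2}{T_1}\,e^{-c_1t/T_2}E(0).$$

Let $t'\ge t-T_1$ be the start of the step of subgraph $j$ that contains $t$. At time $t'$, each of its reservoirs has value $a_p(t)$ and weight at least $\tau_e$. Thus $\sum_{p\text{ in }j}C_ea_p(t)^2\le E(t')$. Since $E(0)=4\sum_pC_e(a_p^0)^2$, inequality (5.1) follows with $K=200$. The error in $\tilde x_j$ is a fixed linear function of the errors in its incoming waves, which proves the last assertion. ∎

## Appendix 3. Proofs for delay matching and the lower bound

**Proof of Theorem 6.1.** By (6.2), each line $e\in v$ has

$$L_e=\frac{\vartheta g_v}{M_v},\qquad C_e=\frac{M_v\tau_e^2}{\vartheta g_v}.$$

Also $G_{ii}\le\tau_*M_v/\vartheta$ for each child $i$ of $v$.

Given $f$, obtain $\chi$ by subtracting the mean of $f$ on each junction. The definition of $g_v$ gives

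$$\sum_e\frac{(\partial f)_e^2}{L_e}\ge\sum_i\frac{M_{v(i)}}\vartheta\chi_i^2\ge\frac{\chi^T(S+G)\chi}{\vartheta+\tau_*}.$$

This is (H1). For continuous $y$, the definition of $\kappa_\tau$ and (3.2) give

$$y^T\Gamma y=\frac1\vartheta\sum_v\frac{2M_v}{g_v}\Big(\sum_{e\in v}\tau_e^2\Big)y_v^2\le\frac{\kappa_\tau}\vartheta\,y^TSy .$$

This is (H2). Condition (6.3) says that $m_{v(i)}\le c_0\Gamma_{ii}/T_1$, which implies (H3). Part (a) now follows from Theorem 5.1, and taking $m=0$ gives the first claim of (b).

Suppose that all junctions are cubes of dimension at most three. Let $y$ equal one on the children of $v$ and zero elsewhere. Then $y^TSy\le8M_v$ and $g_v=2$, so $\kappa_\tau\ge\tau_e^2/8$ for every $e\in v$. Hence $\tau_*\le\frac32\tau_{\max}\le5\sqrt{\kappa_\tau}$. ∎

**Proof of Theorem 7.1.** Let vertex $v\in\{1,\dots,n\}$ be shared by subgraphs $v-1$ and $v$. Connect each of its two children to ground with conductance $\tau_v/(2T^2)$. Inside subgraph $v$, for $1\le v<n$, join the two children by the resistance $\varrho_v=\tau_v+\tau_{v+1}$.

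Every subgraph is SPD, and (6.1) holds with $M_v=3/\tau_v$. Since $A\succeq\operatorname{diag}(\tau_v/T^2)$, we have $\kappa_\tau\le3T^2$.

Let $Y_v$ be the admittance to ground, seen from vertex $v$, of the part of the chain on vertices $v,\dots,n$. Then

$$Y_n=\frac{\tau_n}{T^2},\qquad Y_v=\frac{\tau_v}{T^2}+\frac1{\varrho_v+1/Y_{v+1}} .$$

Backward induction gives $Y_v\le2/T$, because $\tau_v/T^2+2/(T+2\tau_v)\le2/T$ when $\tau_v\le T$.

For a unit source at vertex 1, the potentials are positive and satisfy $x_{v+1}=x_v/(1+\varrho_vY_{v+1})$. With $d_v=\tau_1+\dots+\tau_v$, it follows that

$$x_v\ge x_1e^{-4d_v/T},\qquad x_1=\|x\|_\infty .$$

Place a source $+1$ or $-1$ in subgraph $0$. Given $t<d_n$, take the least $v$ with $d_v>t$; then $d_v\le t+T$. By time $t$, subgraph $v$ has received nothing that depends on the sign. Its estimate of the $v$th unknown is the same for both signs, so for one of them the error is at least $x_v\ge e^{-4-4t/T}\|x\|_\infty$. The second inequality of the theorem follows from $\sqrt{\kappa_\tau}\le\sqrt3\,T$. ∎

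## References

[1] F. Wei and H. Yang, Virtual Transmission Method, a new distributed algorithm to solve sparse linear system, arXiv:0807.1949.

[2] F. Wei and H. Yang, Directed Transmission Method, a fully asynchronous approach to solve sparse linear systems in parallel, arXiv:0810.3783.

[3] P.-L. Lions, On the Schwarz alternating method III: a variant for nonoverlapping subdomains, Third International Symposium on Domain Decomposition Methods, SIAM, 1990.

[4] G. Zhang and R. Heusdens, Distributed optimization using the primal-dual method of multipliers, arXiv:1702.00841.

[5] C. Pechstein, A unified theory of non-overlapping Robin–Schwarz methods: continuous and discrete, including cross points, arXiv:2204.03436.

[6] A. Themelis and P. Patrinos, Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results, arXiv:1709.05747.

[7] B. Evens, P. Latafat and P. Patrinos, Spingarn's method and progressive decoupling beyond elicitable monotonicity, arXiv:2504.00836.

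[8] P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM, IEEE Trans. Automat. Control 62 (2017).

[9] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, Optimal algorithms for smooth and strongly convex distributed optimization in networks, ICML, 2017.

[10] T. Hatanaka, N. Chopra, T. Ishizaki and N. Li, Passivity-based distributed optimization with communication delays using PI consensus algorithm, IEEE Trans. Automat. Control 63 (2018).

[11] D. Chazan and W. Miranker, Chaotic relaxation, Linear Algebra Appl. 2 (1969).

[12] F. Magoulès, D. B. Szyld and C. Venet, Asynchronous optimized Schwarz methods with and without overlap, Numer. Math. 137 (2017).

[13] N. Bastianello, R. Carli, L. Schenato and M. Todescato, Asynchronous distributed optimization over lossy networks via relaxed ADMM, IEEE Trans. Automat. Control 66 (2021).

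[14] Y. Tian, Y. Sun and G. Scutari, Achieving linear convergence in distributed asynchronous multiagent optimization, IEEE Trans. Automat. Control 65 (2020).

[15] M. Even, H. Hendrikx and L. Massoulié, Asynchronous speedup in decentralized optimization, preprint, 2021.

[16] J. Zhang and P. Jaillet, Multi-timescale gradient sliding for distributed optimization, preprint, 2025.

[17] G. Niemeyer and J.-J. E. Slotine, Stable adaptive teleoperation, IEEE J. Oceanic Eng. 16 (1991).

[18] D. Kempe, A. Dobra and J. Gehrke, Gossip-based computation of aggregate information, FOCS, 2003.

[19] J. Dolbeault, C. Mouhot and C. Schmeiser, Hypocoercivity for linear kinetic equations conserving mass, Trans. Amer. Math. Soc. 367 (2015).

[20] R. Datko, Uniform asymptotic stability of evolutionary processes in a Banach space, SIAM J. Math. Anal. 3 (1972).

[21] W. Woess, Random Walks on Infinite Graphs and Groups, Cambridge University Press, 2000.
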